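# Optimal control on surfaces of codimension 1: sharp rates for replacing a curved surface by flat pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Poisson control problem in which the state is tracked on a smooth closed curve or surface of positive curvature. We ask how accurately the control can be recovered when this set is replaced by $N$ flat pieces. We assume that the target is smooth, that it is missed at some point of the surface where the control constraints are inactive, and that the finite element mesh is sufficiently fine. In 2D the best possible $L^2$ error has order $N^{-3/2}$ for points, $N^{-5/2}$ for polygons that cover the curve once, and $N^{-3}$ for arbitrary segments. In 3D it has order $N^{-3/4}$ for points, $N^{-1}$ for segments, $N^{-5/4}$ for polyhedral graphs of bounded slope over the surface, and $N^{-3/2}$ for arbitrary triangles. The lower bounds hold for all differentiable convex fidelity terms obeying a uniform growth bound. For weighted point control problems in 2D, with no control constraints and an exactly solved state equation, we also find the best asymptotic constant.

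## 1. Introduction

Let $\Gamma$ be a hypersurface inside a domain $\Omega\subset\mathbb R^n$, where $n=2$ or $3$. This paper concerns the problem

$$\min\ \frac12\int_\Gamma (y-g)^2\,dA+\frac\nu2\|\eta\|^2_{L^2(\Omega)} \tag{1.1}$$

where the state $y$ and the control $\eta$ satisfy

$$-\Delta y=\eta\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad a\le\eta\le b .$$

Brett, Dedner and Elliott [3] discretise this problem by linear finite elements of size $h$. To make the fidelity term computable they replace $\Gamma$ by a hypersurface at distance $O(\sigma^2)$, such as a polyhedron with faces of size $\sigma$. For $\sigma\le Ch^{n/4}$ they bound the $L^2$ error in the control by $C(\sigma+h^{1-\varepsilon})$ in 2D and by $C(\sigma+h^{3/4})$ in 3D.

Three choices appear in that work. The replacement must cover $\Gamma$ exactly once. In the polyhedral method its vertices lie on $\Gamma$. As an alternative, $\Gamma$ is replaced by finitely many weighted points. Our aim is to find the best accuracy that each choice allows, and the best accuracy that flat pieces allow at all.

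Several related control problems have been analysed. The papers [4] and [1] treat tracking at a fixed finite set of points. The paper [12] treats tracking on fixed points, curves and subdomains by a discontinuous Galerkin method. The papers [9] and [13] study controls supported on lower dimensional sets. These works estimate the error of a given scheme, whereas we minimise over all replacements of $\Gamma$.

In approximation theory, the paper [8] replaces a single layer source by Dirac masses in a finite element method. The paper [2] gives optimal rates for quadrature on manifolds, and our exponent for points is the one that this theory predicts. The paper [7] approximates measures by measures on curves of limited length. The paper [10] explains superconvergence of geometric errors by cancellation. We have not found optimal rates in terms of the number of segments or faces in the literature.

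We take $\Gamma$ smooth, closed and positively curved, and $g$ smooth. We assume that $y\ne g$ at some point of $\Gamma$ where the control constraints are inactive. Table 1 summarises Theorem 5.6. Each entry $N^{-\alpha}$ is both an upper and a lower bound when $h\le N^{-\gamma\alpha}$ for a fixed $\gamma>2/3$.

| Replacement for $\Gamma$ | $n=2$ | $n=3$ |
|---|---|---|
| $N$ points | $N^{-3/2}$ | $N^{-3/4}$ |
| $N$ faces with vertices on $\Gamma$ | $N^{-2}$ | $N^{-1}$ |
| $N$ faces covering $\Gamma$ once | $N^{-5/2}$ | $N^{-5/4}$ |
| $N$ arbitrary segments | $N^{-3}$ | $N^{-1}$ |
| $N$ arbitrary triangles | – | $N^{-3/2}$ |

*Table 1. Best possible $L^2$ error in the control over fidelity terms satisfying (4.2). The second row is for least squares fidelity terms with a target close to $g$. For $n=3$ the third row is for surfaces of bounded slope over $\Gamma$.*

In terms of $\sigma=N^{-1/(n-1)}$, the geometric term $\sigma$ of [3] can therefore be improved in this setting to $\sigma^3$, and no further. The covering condition costs half an order, and interpolation costs another half. The slope restriction in 3D cannot be dropped, since a pleated polyhedron that covers a sphere once attains $N^{-3/2}$.

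For point control problems in 2D, without control constraints and with an exactly solved state equation, Theorem 6.3 shows that the best error is asymptotic to

$$\frac1\nu\sqrt{\frac{\zeta(3)}{16\pi^3}}\ \Big(\int_\Gamma|y-g|^{1/2}\,dA\Big)^2N^{-3/2}.$$

We borrow three ideas. Testing with functions that vanish where data are sampled goes back to Bakhvalov (see [14]). Spreading a source so that its first moment is preserved is familiar from the immersed boundary method [15]. The sharp constant uses the linear programming bound of Cohn and Kumar [5].

Section 2 fixes notation. Sections 3 and 4 state the continuous and discrete problems. Section 5 proves the rates, and Section 6 finds the constant for points.

## 2. Notation

Let $\Omega$ be bounded and convex with a smooth boundary. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the supremum norm. The letters $c$ and $C$ denote positive constants that do not depend on $N$, $h$ or the chosen replacement of $\Gamma$.

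Let $S:L^2(\Omega)\to H^2(\Omega)\cap H^1_0(\Omega)$ be the solution operator of the state equation. Since $n\le3$, it is compact as a map into $C(\bar\Omega)$. For a finite signed measure $\xi$ we define $S^*\xi\in L^2(\Omega)$ by $(S^*\xi,\eta)=\int S\eta\,d\xi$.

Let $\Gamma\subset\Omega$ be the smooth boundary of a convex body, with all principal curvatures positive. Let $\mu$ be its outer unit normal and $D$ its signed distance function, negative inside. Fix a thin strip $U=\{|D|<d_*\}\Subset\Omega$. Each $x\in U$ has a nearest point $s(x)\in\Gamma$, and

$$x=s(x)+D(x)\mu(s(x)).$$

The functions $s$ and $D$ are smooth on $\bar U$. Positive curvature gives

$$(s'-s)\cdot\mu(s)\le-c|s'-s|^2\quad(s,s'\in\Gamma),\qquad \nabla^2\exp(D)\ge cI\ \text{ in }U. \tag{2.1}$$

A ball of radius $\delta$ meets $\Gamma$ in measure at most $C\delta^{n-1}$. So for small $\delta$, Fubini's theorem gives

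$$\int_\Gamma\|f\|^2_{L^2(B(s,\delta))}\,dA(s)\le C\delta^{n-1}\|f\|^2. \tag{2.2}$$

**Lemma 2.1.** *For $v\in H^2(\Omega)$ and small $\delta$,*

$$\Big\|\sup_{|t|\le\delta}|v(s+t)-v(s)-\nabla v(s)\cdot t|\Big\|_{L^2(\Gamma)}\le C\delta^{3/2}\|v\|_{H^2(\Omega)} .$$

*Proof.* By density we may take $v$ smooth. Let $m_r(s)$ be the mean of $\nabla v$ over $B(s,r)$. The Sobolev and Poincaré inequalities give

$$\sup_{|t|\le\delta}|v(s+t)-v(s)-m_\delta(s)\cdot t|\le C\delta^{2-n/2}\|\nabla^2v\|_{L^2(B(s,\delta))}.$$

By (2.2) the right hand side has $L^2(\Gamma)$ norm at most $C\delta^{3/2}\|\nabla^2v\|$.

Also $|\partial_rm_r(s)|\le Cr^{-n/2}\|\nabla^2v\|_{L^2(B(s,r))}$, so $\|\partial_rm_r\|_{L^2(\Gamma)}\le Cr^{-1/2}\|\nabla^2v\|$. Integrating over $0<r<\delta$ gives $\|m_\delta-\nabla v\|_{L^2(\Gamma)}\le C\delta^{1/2}\|\nabla^2v\|$, and the claim follows. ∎

## 3. Problem formulation

Fix $g\in C^\infty(\bar\Omega)$, $\nu>0$ and $-\infty\le a<b\le\infty$. Set $U_{ad}=\{\eta\in L^2(\Omega):a\le\eta\le b\}$. Problem (1.1) has a unique solution $u\in U_{ad}$ (see Section 3 of [3]). Put

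$$y=Su,\qquad \lambda=y-g,\qquad p=S^*(\lambda\,dA).$$

Then $u$ is characterised by

$$(p+\nu u,\eta-u)\ge0\qquad\forall\eta\in U_{ad}. \tag{3.1}$$

Equivalently, $u$ is the pointwise projection of $-p/\nu$ onto $[a,b]$. The function $p$ is a single layer potential with bounded density, so $p$ and $u$ are continuous.

**Assumption 3.1.** There is a point $s_0\in\Gamma$ with $\lambda(s_0)\ne0$ and $a<u(s_0)<b$.

Without control constraints this says only that $g|_\Gamma\not\equiv0$. Indeed, if $\lambda$ vanishes on $\Gamma$ then $p$, $u$ and $y$ vanish, and so does $g|_\Gamma$.

After changing all signs if necessary, we may suppose $\lambda(s_0)>0$. We fix a small ball $B=B(s_0,2r_0)\subset U$ with the following properties.

- On $B$ we have $\lambda\ge\lambda(s_0)/2$, and $u$ stays a positive distance from $a$ and $b$.
- In suitable Cartesian coordinates $\Gamma\cap B$ lies in a graph $x_n=f(x')$ over a closed ball $Q\subset\mathbb R^{n-1}$, with $|\nabla f|\le1/4$ and $\nabla^2f\ge cI$.

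We write $\Gamma_0=\Gamma\cap B(s_0,r_0)$.

## 4. Discretisation

As in [3], let $S_h$ be the Galerkin approximation of $S$ by continuous piecewise linear functions. The mesh is a quasi-uniform triangulation of a polyhedron inscribed in $\Omega$, and functions are extended by zero outside it. We allow $h=0$, with $S_0=S$. We use the standard estimates

$$\|(S-S_h)\eta\|\le Ch^2\|\eta\|,\qquad \|S_h\eta\|_\infty\le C\|\eta\|,\qquad\|(S-S_h)\eta\|_\infty\le C(\varepsilon)h^{2-\varepsilon}\|\eta\|_\infty, \tag{4.1}$$

where $\varepsilon>0$ is arbitrary. The last two follow from Lemma 4.2 in [3].

**Lemma 4.1.** *For small $h$ and $\delta$,*

$$\Big\|\sup_{|t|\le\delta}|(S-S_h)\eta(s+t)|\Big\|_{L^2(\Gamma)}\le C(h+\delta)^{3/2}\|\eta\|.$$

*Proof.* Let $h>0$ and $z=(S-S_h)\eta$. On each element $T$ the scaled Sobolev inequality gives

$$\|z\|_{L^\infty(T)}\le Ch^{-n/2}\big(\|z\|_{L^2(T)}+h^2\|\nabla^2S\eta\|_{L^2(T)}\big).$$

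By (2.2) with radius $h+\delta$ and by (4.1), the norm in the lemma is at most $Ch^{2-n/2}(h+\delta)^{(n-1)/2}\|\eta\|$. ∎

We replace $\Gamma$ by a compact set $K\subset\Omega$. We replace the fidelity term by a convex, continuously differentiable functional $F:C(K)\to[0,\infty)$. Its derivative is a measure on $K$, and we require that its total variation satisfies

$$\|F'(z)\|_{\mathcal M(K)}\le M(1+\|z\|_{C(K)}). \tag{4.2}$$

Here $M\ge|\Gamma|(1+\|g\|_\infty)$ is fixed. For large enough $M$ this includes the fidelity terms allowed by Assumption 5.1 of [3]. The main example is a least squares term

$$F(z)=\frac12\int_K(z-g_K)^2\,d\kappa \tag{4.3}$$

with a nonnegative measure $\kappa$. We allow $K$ and $F$ to depend on $h$ and even on the exact solution.

Following the variational discretisation of [11], let $u_h$ be the unique solution of

$$\min\ F(S_h\eta|_K)+\frac\nu2\|\eta\|^2\quad\text{over }U_{ad}.$$

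With $\xi_h=F'(S_hu_h)$ and $p_h=S_h^*\xi_h$, it is characterised by

$$(p_h+\nu u_h,\eta-u_h)\ge0\qquad\forall\eta\in U_{ad}. \tag{4.4}$$

We compare the following classes of pairs $(K,F)$.

- **Class $\mathcal A_k$** (arbitrary pieces), for $0\le k\le n-1$. The set $K$ is a union of at most $N$ simplices of dimension $k$.
- **Class $\mathcal I$** (interpolating). The set $K$ is a union of at most $N$ simplices of dimension $n-1$ with vertices on $\Gamma$. The functional has the form (4.3), with $|g_K-g|\le|\lambda(s_0)|/4$ on $K$.
- **Class $\mathcal C$** (covering). The set $K\subset U$ is a union of at most $N$ non-overlapping simplices of dimension $n-1$, and $s:K\to\Gamma$ is a bijection. Thus $K=\{s+d(s)\mu(s):s\in\Gamma\}$ for a height function $d$. If $n=3$ we also require that $d$ has Lipschitz constant at most a fixed $L>0$.

For each class, $E(N,h)$ denotes the infimum of $\|u-u_h\|$ over that class.

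## 5. Numerical analysis

### 5.1. An error estimate

Our constructions move each point of $\Gamma$ to one or more nearby points of $K$. Take finitely many measurable maps $\Phi_j:\Gamma\to K$ and measurable weights $\theta_j\ge0$ on $\Gamma$ with $\sum_j\theta_j=1$. Define

$$F(z)=\frac12\sum_j\int_\Gamma\theta_j\,(z\circ\Phi_j-g)^2\,dA. \tag{5.1}$$

This satisfies (4.2), and it uses the values of $g$ only on $\Gamma$. The largest displacement and the mean displacement are

$$\delta=\sup\{|\Phi_j(s)-s|:\theta_j(s)>0\},\qquad\beta(s)=\sum_j\theta_j(s)(\Phi_j(s)-s).$$

**Theorem 5.1.** *Let $F$ be given by (5.1). For small $h$ and $\delta$,*

$$\|u-u_h\|\le C\big(h^{3/2}+\delta^{3/2}+\|\beta\|_{H^{-1/2}(\Gamma)}\big).$$

*Proof.* Put $w=u-u_h$, $v=Sw$ and $v_h=S_hw$. Test (3.1) with $u_h$ and (4.4) with $u$, and add. Since $F'$ is monotone, we obtain

$$\nu\|w\|^2\le\langle F'(S_hu),v_h\rangle-\int_\Gamma\lambda v\,dA=\sum_j\int_\Gamma\theta_j\big[((S_hu)\circ\Phi_j-g)\,v_h\circ\Phi_j-\lambda v\big]dA.$$

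Write $t_j=\Phi_j(s)-s$. By Lemmas 2.1 and 4.1, wherever $\theta_j>0$ we have

$$|(S_hu)\circ\Phi_j-g-\lambda-\nabla y\cdot t_j|\le R_1,\qquad|v_h\circ\Phi_j-v-\nabla v\cdot t_j|\le R_2.$$

Here $R_1$ and $R_2$ do not depend on $j$, and

$$\|R_1\|_{L^2(\Gamma)}\le C(h+\delta)^{3/2},\qquad\|R_2\|_{L^2(\Gamma)}\le C(h+\delta)^{3/2}\|w\|.$$

Multiplying out and using the trace theorem gives

$$\nu\|w\|^2\le\int_\Gamma\beta\cdot(v\nabla y+\lambda\nabla v)\,dA+C(h+\delta)^{3/2}\|w\|.$$

For $n\le3$, multiplication is continuous from $H^2(\Omega)\times H^1(\Omega)$ to $H^1(\Omega)$. Hence $v\nabla y+\lambda\nabla v$ has $H^{1/2}(\Gamma)$ norm at most $C\|w\|$. ∎

### 5.2. Example definitions of $K$ and $F$

Let $\Gamma_\sigma$ be a quasi-uniform, shape regular interpolating triangulation of $\Gamma$ of size $\sigma$. It has $O(\sigma^{1-n})$ faces. Its height function $d_0$ satisfies $-C\sigma^2\le d_0\le0$ and has Lipschitz constant $O(\sigma)$ (see Section 4 of [6]). Let $z_i$ be its vertices and $\varphi_i$ the hat functions lifted to $\Gamma$. Then

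$$\sum_i\varphi_i(s)z_i=s+d_0(s)\mu(s). \tag{5.2}$$

**Method 1 (points).** Take $\Phi_i=z_i$ and $\theta_i=\varphi_i$. Then $\delta\le C\sigma$ and $\beta=d_0\mu$. The error is $O(h^{3/2}+\sigma^{3/2})$.

**Method 2 (interpolation).** Take the single map $\Phi(s)=s+d_0(s)\mu(s)$. Then $F$ has the form (4.3) with $g_K=g\circ s$, so the pair belongs to $\mathcal I$ for small $\sigma$. The error is $O(h^{3/2}+\sigma^2)$.

**Method 3 (one shifted sheet).** Move the vertex $z_i$ to $z_i-b_i$, where

$$b_i=\frac{\int_\Gamma\varphi_i\,d_0\mu\,dA}{\int_\Gamma\varphi_i\,dA},$$

and take the single map $\Phi=\sum_i\varphi_i(z_i-b_i)$. By (5.2), $\beta=\sum_i\varphi_i(d_0\mu-b_i)$. Each summand is $O(\sigma^2)$, has mean zero, and is supported in a ball of radius $C\sigma$. These balls have bounded overlap, so the Poincaré inequality gives $\|\beta\|_{H^{-1}(\Gamma)}\le C\sigma^3$. Interpolating with $\|\beta\|_{L^2(\Gamma)}\le C\sigma^2$ gives $\|\beta\|_{H^{-1/2}(\Gamma)}\le C\sigma^{5/2}$. The error is $O(h^{3/2}+\sigma^{5/2})$.

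The function $\beta$ has Lipschitz constant $O(\sigma)$. So $s\circ\Phi$ differs from the identity by a map with Lipschitz constant $O(\sigma)$, and it is a bi-Lipschitz bijection of $\Gamma$. The new surface therefore covers $\Gamma$ once, with slope $O(\sigma)$. The pair belongs to $\mathcal C$ for small $\sigma$.

**Method 4 (two sheets).** Move each $z_i$ to $z_i+C_0\sigma^2\mu(z_i)$, with $C_0$ large and fixed. As in Method 3 this gives a surface covering $\Gamma$ once, now with height $0<d_1\le C\sigma^2$. Let $K$ be its union with $\Gamma_\sigma$, and take

$$\Phi_j=s+d_j\mu\quad(j=0,1),\qquad\theta_0=\frac{d_1}{d_1-d_0},\qquad\theta_1=\frac{-d_0}{d_1-d_0}.$$

Then $\beta=0$ and $\delta\le C\sigma^2$. The error is $O(h^{3/2}+\sigma^3)$.

**Method 5 (segments in 3D).** Cover $\Gamma$ by finitely many smooth images of the unit square. In each square draw parallel lines at spacing $\sigma^2$, cut them into pieces of length about $\sigma$, and replace the image of each piece by its chord. This gives $O(\sigma^{-3})$ segments. Every $s\in\Gamma$ is within $C_0\sigma^2$ of a measurably chosen point $\Phi(s)$ on one of them.

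Let $e_0,\dots,e_3$ be the vertices of a tetrahedron containing the closed ball of radius $C_0$ about the origin. Let $K$ consist of the translates of these segments by the vectors $\sigma^2e_j$. Take $\Phi_j=\Phi+\sigma^2e_j$, and let $\theta_j(s)$ be the barycentric coordinates of $(s-\Phi(s))/\sigma^2$. Then $\beta=0$ and $\delta\le C\sigma^2$. With $N$ segments the error is $O(h^{3/2}+N^{-1})$.

### 5.3. Lower bounds

From now on Assumption 3.1 holds. The next lemma reduces each lower bound to the construction of one test function. It allows for the possibility that $u_h$ meets the control constraints near $K$ although $u$ does not.

**Lemma 5.2.** *Fix $\gamma>2/3$ and $C_1>0$. Let $\rho>0$ be sufficiently small and $h\le\rho^\gamma$. Suppose that $v\in C_c^\infty(B)$ satisfies*

$$\int v\,d\xi_h\le0,\qquad\|\Delta v\|_\infty\le C_1,\qquad\rho^{4/3}+\rho\|\Delta v\|\le C_1\int_\Gamma\lambda v\,dA. \tag{5.3}$$

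*Then $\|u-u_h\|\ge c\rho$.*

*Proof.* Let $e=\|u-u_h\|$. We may assume $e\le1$, so $\xi_h$ has bounded total variation by (4.1) and (4.2). Let $Z$ be the subset of $B$ where $u_h$ equals $a$ or $b$. Since $u$ stays away from these values on $B$, we have $|Z|\le Ce^2$.

Put $\eta=-\Delta v$, so that $S\eta=v$. We have $p=-\nu u$ on $B$ and $p_h=-\nu u_h$ on $B\setminus Z$. Therefore

$$\int_\Gamma\lambda v\,dA=-\nu(u,\eta)=\nu(u_h-u,\eta)-\nu(u_h,\eta1_Z)+\int S_h(\eta-\eta1_Z)\,d\xi_h .$$

The second term on the right is $O(|Z|)$. In the third, (4.1) lets us replace $S_h$ by $S$ at a cost $Ch^{2-\varepsilon}$. For $n=2,3$ the Green function is at most $C|x-x'|^{-n/3}$, so $\|S(\eta1_Z)\|_\infty\le C|Z|^{2/3}$. Using $\int v\,d\xi_h\le0$, we conclude that

$$\int_\Gamma\lambda v\,dA\le C\big(e\|\Delta v\|+e^{4/3}+h^{2-\varepsilon}\big).$$

Choose $\varepsilon$ with $\gamma(2-\varepsilon)>4/3$. The last condition in (5.3) now gives

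$$1\le C\big(e/\rho+(e/\rho)^{4/3}+\rho^{\gamma(2-\varepsilon)-4/3}\big).$$

For small $\rho$ this forces $e/\rho\ge c$. ∎

The simplest test functions are sums of bumps. Let $Y\subset\Gamma_0$ have measure at least $c$, and let $\delta$ be small. A maximal $2\delta$-separated subset $\{s_i\}$ of $Y$ has at least $c\delta^{1-n}$ points. Fix $\phi\in C_c^\infty(B(0,1))$ with $0\le\phi\le1$ and $\phi=1$ on $B(0,1/2)$. Then $v_{Y,\delta}=\delta^2\sum_i\phi((\cdot-s_i)/\delta)$ satisfies

$$0\le v_{Y,\delta}\le\delta^2,\quad\|\Delta v_{Y,\delta}\|_\infty\le C,\quad\|\Delta v_{Y,\delta}\|\le C\delta^{1/2},\quad\int_\Gamma\lambda v_{Y,\delta}\,dA\ge c\delta^2. \tag{5.4}$$

If $\operatorname{dist}(Y,K)\ge\delta$, then $v_{Y,\delta}$ vanishes on $K$, and so it satisfies (5.3) for every $\rho\le C\delta^{3/2}$.

**Lemma 5.3.** *For every affine subspace $P$ of dimension $k\le n-1$ and every $0<\delta\le1$,*

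$$|\{s\in\Gamma_0:\operatorname{dist}(s,P)\le\delta\}|\le C\delta^{\,n-1-k/2}.$$

*Proof.* The case $k=0$ is clear. Let $P$ be a hyperplane with unit normal $(m',m_n)$, where $m_n\ge0$. The distance from $(x',f(x'))$ to $P$ is $|q(x')|$, where $q=m'\cdot x'+m_nf+\text{const}$.

If $m_n\le1/2$, the derivative of $q$ in the direction $m'/|m'|$ is at least $1/2$. So $\{|q|\le\delta\}$ has measure $O(\delta)$, which suffices.

If $m_n>1/2$, then $q$ is uniformly convex. Along each ray from its minimum point in $Q$ we have $\partial_rq\ge cr$. So the ray meets $\{|q|\le\delta\}$ in an interval $[r_1,r_2]$ with $r_2^2-r_1^2\le C\delta$. The measure is then $O(\delta^{1/2})$ for $n=2$ and $O(\delta)$ for $n=3$.

It remains to treat a line in $\mathbb R^3$. After a rotation about the $x_3$ axis, it lies in a plane $x_2=t_0$. Only slices with $|x_2-t_0|\le\delta$ contribute. By the planar case, each contributes a length $O(\delta^{1/2})$. ∎

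Bumps that avoid $K$ are not enough for the class $\mathcal C$. We need test functions that cross a face and vanish on it. The following lemma provides the cut-offs.

**Lemma 5.4.** *Let $\hat T$ be a fixed simplex and $\hat T'$ the concentric simplex of half the size. Let $q$ be smooth on $\hat T$, with $|\nabla^2q|\le C$ and $\max_{\hat T'}|q|\ge c$. Then there is a smooth $\hat\psi$, compactly supported in the interior of $\hat T$, such that*

$$0\le\hat\psi\le1,\qquad\int\hat\psi\ge c,\qquad|q|\ge c\ \text{ on }\operatorname{supp}\hat\psi,\qquad\|\hat\psi\|_{C^2}+\|\hat\psi/q\|_{C^2}\le C.$$

*Proof.* Let $m=\max_{\hat T'}|q|$. Taylor's formula gives $|\nabla q|\le C(m+1)\le Cm$ on $\hat T$. So $|q|\ge m/2$ on a ball of fixed radius around a point where the maximum is attained. On this ball $1/q$ is bounded in $C^2$. Take $\hat\psi$ to be a bump supported there. ∎

**Lemma 5.5.** *Let $(K,F)\in\mathcal C$ and $\sigma=N^{-1/(n-1)}$, with $N$ large. Then some $v\in C_c^\infty(B)$ satisfies (5.3) with $\rho=\sigma^{5/2}$ and with $C_1$ independent of $N$ and $K$.*

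*Proof.* We look for a family of cells $T$, each with a measure $|T|$, a length $\ell\le r_0$ and a width $r\le\ell$. Each cell will carry smooth functions $\psi\ge0$ and $\tilde\psi$ with compact support in $\Gamma_0$, and different cells will have disjoint supports. We require

$$\psi+d\tilde\psi=0,\qquad\int_\Gamma\psi\,dA\ge c|T|,\qquad|\nabla_\Gamma^j\psi|+\ell^2|\nabla_\Gamma^j\tilde\psi|\le Cr^{-j}\quad(j=0,1,2), \tag{5.5}$$

$$r\ge\sigma^{3/2},\qquad r\ell\ge c\sigma^2,\qquad c\le\sum_T|T|\le C. \tag{5.6}$$

*Step 1: the test function.* Suppose we have such cells. Note that $\ell\ge c\sigma$. Take $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and set

$$v(x)=\sigma^3\sum_T\chi\big(D(x)/r\big)\big[\psi(s(x))+D(x)\tilde\psi(s(x))\big].$$

On $K$ we have $D=d\circ s$, so $v=0$ there. On $\Gamma$ we have $v=\sigma^3\sum\psi$, so $\int_\Gamma\lambda v\,dA\ge c\sigma^3$.

The term belonging to $T$ is supported in a set of volume at most $C|T|r$. On that set, (5.5) and (5.6) give

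$$|\Delta v|\le C\sigma^3(r^{-2}+r^{-1}\ell^{-2})\le C.$$

It follows that

$$\|\Delta v\|^2\le C\sigma^6\sum_T|T|\,(r^{-3}+r^{-1}\ell^{-4})\le C\sigma^6(\sigma^{-9/2}+\sigma^{-5})\le C\sigma .$$

Thus (5.3) holds with $\rho=\sigma^{5/2}$.

*Step 2: cells for $n=2$.* Cut $\Gamma_0$ into $3N$ open arcs of equal length $r=\ell$. At least $N$ of them contain no projection of an end point of a segment of $K$. These arcs are the cells, and they satisfy (5.6).

Over each cell, $K$ lies on a line $\{\Lambda=0\}$, where $\Lambda$ is affine and $|\nabla\Lambda|=1$. Parametrise the cell by $X:[0,1]\to\Gamma$ at constant speed, and put $q=\ell^{-2}\Lambda\circ X$. Then $\ell q'$ is the tangential component of $\nabla\Lambda$, and $|q''|$ is the curvature times $|\mu\cdot\nabla\Lambda|$. So $|q''|\le C$. Since the arc is short, one of $|q'|$ and $|q''|$ is at least $c$ on the whole interval.

Lemma 5.4 therefore applies. Take $\psi=\hat\psi\circ X^{-1}$ and $\tilde\psi=\psi\,(\mu\cdot\nabla\Lambda)/\Lambda$. The identity $\Lambda(s)+d(s)\,\mu(s)\cdot\nabla\Lambda=0$ gives (5.5).

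*Step 3: cells for $n=3$.* The map $s:K\to\Gamma$ is bi-Lipschitz, with constants depending on $L$. Subdivide every face into a fixed number of similar triangles, so that all diameters are small compared with $r_0$. The triangles that project into $\Gamma_0$ then have total area at least $c$. There are at most $CN$ of them. So we may discard those of area less than a small multiple of $1/N=\sigma^2$ and still retain area at least $c$.

For a remaining triangle $T$, let $\ell$ be the length of its longest edge and $r$ the corresponding height. Then $r\ell\ge c\sigma^2$. Let $X:\hat T\to T$ be an affine bijection, so that $|\nabla X|\le C\ell$ and $|\nabla X^{-1}|\le C/r$. Put

$$q=\ell^{-2}(\exp(D)-1)\circ X.$$

Then $|\nabla^2q|\le C$. By (2.1), the second derivative of $q$ in the direction corresponding to the longest edge is at least $c$. So Lemma 5.4 applies.

Define $\psi$ by $\psi\circ s=\hat\psi\circ X^{-1}$ on $T$, and let $\tilde\psi=-\psi/d$. The function $(\exp(D)-1)/D$ is smooth. The inverse of the smooth map $s|_T$ has bounded first derivatives, and hence bounded second derivatives. So (5.5) holds. Moreover $|d|\ge c\ell^2$ on $\operatorname{supp}\psi$.

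If the triangles with $r\ge\sigma^{3/2}$ carry at least half of the remaining area, they satisfy (5.6), and Step 1 finishes the proof.

*Step 4: thin triangles.* Otherwise the triangles with $r<\sigma^{3/2}$ have total area at least $c$. They satisfy $\ell^2\ge c\sigma$. Hence $|d|\ge c\sigma$ on a set $Y\subset\Gamma_0$ of measure at least $c$. For $s'\in Y$ and $x\in K$,

$$|d(s')|\le|D(x)|+L|s(x)-s'|\le(1+2L)|x-s'|.$$

So $\operatorname{dist}(Y,K)\ge\delta$ for some $\delta=c\sigma$. By (5.4), the function $v_{Y,\delta}$ satisfies (5.3) with $\rho=\sigma^{5/2}$. ∎

We can now prove the rates in Table 1.

**Theorem 5.6.** *Let $\Omega$, $\Gamma$ and $g$ be as in Sections 2 and 3, and suppose Assumption 3.1 holds. Set*

$$\alpha=\frac{3}{2(n-1)-k}\ \text{ for }\mathcal A_k,\qquad\alpha=\frac2{n-1}\ \text{ for }\mathcal I,\qquad\alpha=\frac5{2(n-1)}\ \text{ for }\mathcal C.$$

*For large $N$ and small $h$ we have $E(N,h)\le C(h^{3/2}+N^{-\alpha})$. If $\gamma>2/3$ is fixed, $N$ is large and $0\le h\le N^{-\gamma\alpha}$, then*

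$$cN^{-\alpha}\le E(N,h)\le CN^{-\alpha}.$$

*Proof.* Methods 1–5 give the upper bounds. For the lower bounds we apply Lemma 5.2 with $\rho=N^{-\alpha}$. For $\mathcal C$, the test function is provided by Lemma 5.5.

For $\mathcal A_k$, let $\delta$ be a small multiple of $N^{-1/(n-1-k/2)}$. By Lemma 5.3, the set $Y$ of points of $\Gamma_0$ at distance at least $\delta$ from $K$ has measure at least $|\Gamma_0|/2$. Since $\delta^{3/2}=cN^{-\alpha}$, the function $v_{Y,\delta}$ satisfies (5.3).

For $\mathcal I$, we may assume $\|u-u_h\|\le\rho$. Then (4.1) gives $\|S_hu_h-y\|_\infty\le\lambda(s_0)/4$ for large $N$. It follows that $\xi_h=(S_hu_h-g_K)\kappa$ is nonnegative on $B$. So it is enough to find a suitable test function with $v\le0$ on $K$.

Let $\delta$ be a small multiple of $N^{-1/(n-1)}$. The set $Y$ of points of $\Gamma_0$ at distance at least $\delta$ from all vertices of $K$ has measure at least $|\Gamma_0|/2$. For $s\in Y$, (2.1) gives $(x-s)\cdot\mu(s)\le-c\delta^2$ at every vertex $x$, and hence on all of $K$. By Taylor's formula there is $c_1\in(0,1)$ such that $D\le-c_1\delta^2$ on $K\cap B(s,c_1\delta)$. Also $D\le0$ on $K\cap B$.

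Take a fixed nonnegative $\chi\in C_c^\infty(B)$ that equals $1$ near $\bar\Gamma_0$, and put $v=v_{Y,c_1\delta}+\chi D$. Then $v\le0$ on $K$, $\|\Delta v\|_\infty\le C$ and $\int_\Gamma\lambda v\,dA\ge c\delta^2\ge c\rho$. So (5.3) holds. ∎

**Remark 5.7.** In 2D, Method 4 reaches accuracy $O(h^{3/2})$ with $O(h^{-1/2})$ segments. Note that we count pieces rather than arithmetic operations, and that integrals over the pieces are taken exactly.

The slope bound in $\mathcal C$ is not needed for $n=2$. The following construction, a relative of the Schwarz lantern, shows that it is needed for $n=3$.

**Example 5.8.** Let $\Gamma$ be the unit sphere. Fix a large integer $m$. Take the grid with polar angles $i\pi/m$ and longitudes $j\pi/J$, and split each quadrilateral by a diagonal. Move the vertices on the odd meridians, except the poles, radially to radius $\sec(\pi/m)$. This does not change the cones over the triangles. So for large $J$ the resulting polyhedron $K\subset U$ covers $\Gamma$ once, and its number of faces $N$ is proportional to $J$.

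Its height function is nonpositive on the even meridians and nonnegative on the odd ones. Every parallel of $\Gamma$ therefore meets $K$ between any two consecutive meridians. For $s\in\Gamma$, let $\Phi_0(s)$ and $\Phi_1(s)$ be the first such points on the parallel of $s$ in the two sectors adjacent to the sector of $s$. Let $\theta_0,\theta_1$ be the weights of linear interpolation in longitude. Then $\delta\le C/N$ and $|\beta|\le C/N^2$.

Theorem 5.1 gives an error $O(h^{3/2}+N^{-3/2})$. On fine meshes this is the optimal order for arbitrary triangles.

## 6. Link to optimal control at points

Section 6.3 of [3] approximates the curve problem using evenly spaced points. We now determine how much can be gained by choosing the points and weights freely.

In this section $n=2$, $h=0$, there are no control constraints, and $g|_\Gamma\not\equiv0$. For a set $I\subset\Omega$ of at most $N$ points and weights $\kappa_\omega\ge0$, let $u_N$ solve

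$$\min\ \frac12\sum_{\omega\in I}\kappa_\omega\big(S\eta(\omega)-g(\omega)\big)^2+\frac\nu2\|\eta\|^2\quad\text{over }L^2(\Omega). \tag{6.1}$$

The points need not lie on $\Gamma$, and we do not impose (4.2). Put

$$c_*=\sum_{l\in\mathbb Z\setminus\{0\}}\frac1{4|2\pi l|^3}=\frac{\zeta(3)}{16\pi^3}.$$

**Lemma 6.1.** *Let $\varrho$ be a smooth positive probability density on $\Gamma$, and let $X:\mathbb R/\mathbb Z\to\Gamma$ be a parametrisation with $|X'|=1/(\varrho\circ X)$. Take the points $X(j/N)$ and the weights $|X'(j/N)|/N$. Then*

$$N^3\nu^2\|u-u_N\|^2\to c_*\int_\Gamma\lambda^2\varrho^{-3}\,dA.$$

*Proof.* Inside $\Omega\times\Omega$, the kernel of $SS^*$ is the biharmonic fundamental solution $\frac1{8\pi}|x-x'|^2\log|x-x'|$ plus a smooth function. Restrict it to $x=X(t)$, $x'=X(t')$ and divide by $|X'(t)||X'(t')|$. Near the diagonal the result is

$$\tfrac1{8\pi}\,k(t,t')\,(t-t')^2\log|t-t'|+\text{a smooth function},$$

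with $k$ smooth and $k(t,t)=1$. This is the kernel of a classical pseudodifferential operator of order $-3$. Its principal part multiplies the $m$th Fourier coefficient by $\frac14|2\pi m|^{-3}$. Since $\lambda=-g-\nu^{-1}SS^*(\lambda\,dA)$, bootstrapping shows that $\lambda|_\Gamma$ is smooth.

Let $\kappa=\sum\kappa_\omega\delta_\omega$ and $z_N=N^{3/2}S^*(\lambda\kappa-\lambda\,dA)$. Put $\psi=(\lambda\circ X)|X'|^2$. Then $N^{-3}\|z_N\|^2$ is the quadratic form of the operator above, evaluated at $\psi\cdot(N^{-1}\sum_j\delta_{j/N}-1)$. This distribution has Fourier coefficients $\sum_{l\ne0}\hat\psi(m-lN)$. Its $H^{-2}$ norm is $O(N^{-2})$, so the lower order terms contribute $O(N^{-4})$. By the rapid decay of $\hat\psi$,

$$\|z_N\|^2\to c_*\int_0^1\psi^2\,dt=c_*\int_\Gamma\lambda^2\varrho^{-3}\,dA.$$

The trapezoidal rule converges faster than any power for smooth periodic functions. So $(z_N,\eta)\to0$ for smooth $\eta$, and $z_N\rightharpoonup0$ in $L^2(\Omega)$. By compactness, $\|Sz_N\|_\infty\to0$.

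Define the nonnegative self-adjoint operator $B_N\eta=S^*((S\eta)\kappa)$. Then $B_Nz_N\to0$. Subtracting the optimality conditions gives $(\nu+B_N)N^{3/2}(u-u_N)=z_N$. Therefore

$$\nu N^{3/2}(u-u_N)=z_N-(\nu+B_N)^{-1}B_Nz_N=z_N+o(1).\qquad∎$$

Let $G_\tau(x)=(4\pi\tau)^{-1/2}\exp(-x^2/4\tau)$. The next lemma is the one dimensional construction of Cohn and Kumar (Section 9 of [5]). We include a proof of the form we need.

**Lemma 6.2.** *For each $\tau>0$ there is an even, continuous, integrable function $R_\tau\ge0$ such that $G_\tau-R_\tau$ is positive definite and*

$$R_\tau(0)-\int_{\mathbb R}R_\tau\ge\sum_{l\ne0}\exp(-4\pi^2l^2\tau).$$

*Proof.* Let $(t_1,t_2,\dots)=(1,1,4,4,9,9,\dots)$. Let $P_m$ be the Hermite interpolation polynomial of the decaying exponential $t\mapsto G_\tau(\sqrt t)$ at $t_1,\dots,t_{2m}$. The remainder formula gives $P_m(x^2)\le G_\tau(x)$. The divided differences alternate in sign, so Newton's formula, started from the largest node, gives

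$$P_m(x^2)=\sum_{i=1}^{2m}a_{i,m}\prod_{l=i+1}^{2m}(1-x^2/t_l),\qquad a_{i,m}\ge0,\qquad\sum_ia_{i,m}\le G_\tau(0).$$

For fixed $x$ the products tend to $1$ as $i\to\infty$, uniformly in $m$. So along a subsequence $P_m(x^2)$ converges pointwise to

$$f=a_\infty+\sum_ia_if_i,\qquad f_i(x)=\prod_{l>i}(1-x^2/t_l),$$

with nonnegative summable coefficients. We have $f\le G_\tau$, with equality at the nonzero integers.

For $k\ge0$, the product $\prod_{j>k}(1-x^2/j^2)$ is the Fourier transform of the probability density proportional to $\cos^{2k}(t/2)$ on $[-\pi,\pi]$. It is nonnegative at the integers. Each $f_i$ is a product of two such functions. So $f_i$ is positive definite, is bounded by $1$, and tends to zero at infinity. Parseval's identity gives $\int f_i=\sum_{j\in\mathbb Z}f_i(j)$.

Letting $x\to\infty$ in $f\le G_\tau$ shows that $a_\infty=0$. The integrals $\int f_i\exp(-\varepsilon x^2)\,dx$ are nonnegative, so Fatou's lemma gives

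$$\liminf_{\varepsilon\to0}\int f\exp(-\varepsilon x^2)\,dx\ge\sum_{j\in\mathbb Z}f(j).$$

Put $R_\tau=G_\tau-f$. By monotone convergence, $\int R_\tau\le1-\sum_jf(j)$. Hence $R_\tau(0)-\int R_\tau\ge\sum_jG_\tau(j)-1$, and Poisson summation gives the claim. ∎

**Theorem 6.3.** *Let $n=2$ and $g|_\Gamma\not\equiv0$, and suppose there are no control constraints. Let $E_N$ be the infimum of $\|u-u_N\|$ over all points and weights in (6.1). Then*

$$\lim_{N\to\infty}N^{3/2}E_N=\frac1\nu\sqrt{\frac{\zeta(3)}{16\pi^3}}\ \Big(\int_\Gamma|\lambda|^{1/2}\,dA\Big)^2 .$$

*Proof.* For the upper bound, use Lemma 6.1 with $\varrho$ proportional to $(\lambda^2+\varepsilon)^{1/4}$, and let $\varepsilon\to0$.

For the lower bound, take a sequence of problems that realises the lower limit. Put

$$w=\nu(u-u_N),\qquad\xi=\lambda\,dA,\qquad\xi_N=\sum_\omega\kappa_\omega(Su_N-g)(\omega)\delta_\omega.$$

Then $\|w\|=O(N^{-3/2})$ and $-\Delta w=\xi_N-\xi$. In particular $Su_N-g\to\lambda$ uniformly, and $\xi_N\to\xi$ in the sense of distributions.

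*Step 1: localisation.* Fix $\varepsilon\in(0,1)$. Take finitely many disjoint small discs $O_i$, centred on $\Gamma$, with closures in $\Omega\cap\{\lambda\ne0\}$. In suitable coordinates $(x_1,x_2)$, each $\Gamma\cap O_i$ is a graph of slope at most $\varepsilon$. Take $\phi_i\in C_c^\infty(O_i)$ with $0\le\phi_i\le1$. Let $m_i(x_1)$ be the density of $\phi_i|\lambda|\,dA$ with respect to $dx_1$, and set

$$\bar m_i=\max m_i,\qquad\ell_i=\bar m_i^{-1}\int m_i\,dx_1.$$

We choose the discs to be small and nearly to exhaust $\Gamma\cap\{\lambda\ne0\}$, and we choose the $\phi_i$ close to their indicator functions. In this way we can arrange that

$$\int m_i^2\,dx_1\ge(1-\varepsilon)\bar m_i^2\ell_i,\qquad\sum_i\bar m_i^{1/2}\ell_i\ge(1-\varepsilon)\int_\Gamma|\lambda|^{1/2}\,dA. \tag{6.2}$$

After passing to a subsequence, there are numbers $\vartheta_i>0$ with $\sum\vartheta_i\le1+\varepsilon$ such that $O_i$ contains at most $\vartheta_iN$ of the points.

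Fix $i$ and drop it from the notation. By symmetry suppose $\lambda>0$ on $O$. Then for large $N$ the measure $\phi\xi_N$ is nonnegative, and its mass tends to $\bar m\ell$. It has at most $\ell/\sigma$ atoms, where now $\sigma=\ell/(\vartheta N)$.

*Step 2: Gaussian energies.* Let $\tilde\xi=\phi(\xi_N-\xi)$, and define

$$J(t)=\iint G_t(x_1-x_1')\,G_t(x_2-x_2')\,d\tilde\xi(x)\,d\tilde\xi(x')\ge0 .$$

This is the quadratic form of the Fourier multiplier $\exp(-t|k|^2)$. We have

$$\tilde\xi=-\Delta(\phi w)+2\nabla\cdot(w\nabla\phi)-w\Delta\phi,\qquad\int_0^{t_0}t\exp(-t|k|^2)\,dt\le\min(|k|^{-4},t_0^2).$$

So for $t_0\le1$, Plancherel's theorem gives

$$\Big(\int_0^{t_0}tJ(t)\,dt\Big)^{1/2}\le\|\phi w\|+C(\phi)\,t_0^{1/2}\|w\|.$$

Take $t_0=\tau_0\sigma^2$ and substitute $t=\tau\sigma^2$. Applying Fatou's lemma and then letting $\tau_0\to\infty$, we get

$$\liminf_N\ \sigma^{-3}\|\phi w\|^2\ge\int_0^\infty\tau\,\liminf_N\ \sigma J(\tau\sigma^2)\,d\tau. \tag{6.3}$$

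*Step 3: a bound for each Gaussian.* By Lemma 6.2, $\sigma J(\tau\sigma^2)$ is at least the energy of $\tilde\xi$ for the nonnegative kernel

$$\mathcal R(x)=\sigma^{-1}R_\tau(x_1/\sigma)\,G_\tau(x_2/\sigma),$$

because the difference of the two kernels is positive definite. This energy has three parts.

- In the self-energy of $\phi\xi_N$ we keep only the diagonal terms. By the Cauchy–Schwarz inequality they sum to at least $R_\tau(0)G_\tau(0)\bar m^2\ell+o(1)$.
- At every point of the plane, $\mathcal R*(\phi\xi)\le G_\tau(0)\bar m\int R_\tau$. So the cross terms contribute at least $-2G_\tau(0)\bar m^2\ell\int R_\tau+o(1)$.
- On $\Gamma\cap O$ we have $|x_2-x_2'|\le\varepsilon|x_1-x_1'|$. So by (6.2), the self-energy of $\phi\xi$ is at least $(1-\varepsilon)\bar m^2\ell\int R_\tau(x)G_\tau(\varepsilon x)\,dx+o(1)$.

Hence $\liminf_N\sigma J(\tau\sigma^2)\ge\bar m^2\ell\,b_\varepsilon(\tau)$, where

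$$b_\varepsilon(\tau)=\Big[G_\tau(0)\Big(R_\tau(0)-2\int R_\tau\Big)+(1-\varepsilon)\int R_\tau(x)G_\tau(\varepsilon x)\,dx\Big]_+ .$$

Let $c_\varepsilon$ be the upper integral of $\tau b_\varepsilon(\tau)$ over $(0,\infty)$. Upper integrals satisfy the monotone convergence theorem, so we need no measurable choice of $R_\tau$. As $\varepsilon\downarrow0$ the functions $b_\varepsilon$ increase, and Lemma 6.2 gives

$$\lim_{\varepsilon\to0}c_\varepsilon\ge\sum_{l\ne0}\int_0^\infty\tau\,(4\pi\tau)^{-1/2}\exp(-4\pi^2l^2\tau)\,d\tau=c_* .$$

*Step 4: summation.* By (6.3), $\liminf_NN^3\|\phi_iw\|^2\ge c_\varepsilon\bar m_i^2\ell_i^4\vartheta_i^{-3}$. Summing over the disjoint discs and using Hölder's inequality and (6.2), we obtain

$$\liminf_NN^3\|w\|^2\ge c_\varepsilon\frac{\big(\sum_i\bar m_i^{1/2}\ell_i\big)^4}{\big(\sum_i\vartheta_i\big)^3}\ge c_\varepsilon\frac{(1-\varepsilon)^4}{(1+\varepsilon)^3}\Big(\int_\Gamma|\lambda|^{1/2}\,dA\Big)^4 .$$

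Letting $\varepsilon\to0$ gives the lower bound. ∎

**Remark 6.4.** By Lemma 6.1 and Theorem 6.3, evenly spaced points with weights $|\Gamma|/N$ asymptotically exceed the best error by the factor

$$|\Gamma|^{3/2}\,\|\lambda\|_{L^2(\Gamma)}\Big/\Big(\int_\Gamma|\lambda|^{1/2}\,dA\Big)^2 .$$

This equals $1$ exactly when $|y-g|$ is constant on $\Gamma$. It can be arbitrarily large, because every smooth function $\lambda$ on $\Gamma$ is the residual for the target $g|_\Gamma=-\lambda-\nu^{-1}SS^*(\lambda\,dA)|_\Gamma$.

## References

[1] N. Behringer, D. Meidner and B. Vexler, *Finite element error estimates for optimal control problems with pointwise tracking*, arXiv:1802.02918.

[2] L. Brandolini, C. Choirat, L. Colzani, G. Gigante, R. Seri and G. Travaglini, *Quadrature rules and distribution of points on manifolds*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), 13 (2014).

[3] C. Brett, A. Dedner and C. Elliott, *Optimal control of elliptic PDEs on surfaces of codimension 1*, arXiv:1411.4974.

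[4] C. Brett, A. Dedner and C. Elliott, *Optimal control of elliptic PDEs at points*, IMA J. Numer. Anal., 36 (2016).

[5] H. Cohn and A. Kumar, *Universally optimal distribution of points on spheres*, J. Amer. Math. Soc., 20 (2007).

[6] G. Dziuk and C. M. Elliott, *Finite element methods for surface PDEs*, Acta Numer., 22 (2013).

[7] M. Ehler, M. Gräf, S. Neumayer and G. Steidl, *Curve based approximation of measures on manifolds by discrepancy minimization*, arXiv:1910.06124.

[8] B. Fabrèges and B. Maury, *Approximation of single layer distributions by Dirac masses in finite element computations*, arXiv:1205.6360.

[9] W. Gong, G. Wang and N. Yan, *Approximations of elliptic optimal control problems with controls acting on a lower dimensional manifold*, SIAM J. Control Optim., 52 (2014).

[10] H. Hardering, S. Praetorius and G. Zavalani, *Odd behaviour of even geometries: an explanation for superconvergent geometric consistency errors*, arXiv:2607.29466.

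[11] M. Hinze, *A variational discretization concept in control constrained optimization: the linear-quadratic case*, Comput. Optim. Appl., 30 (2005).

[12] S. Jeong and S. Lee, *A monolithic discontinuous Galerkin framework for Darcy optimal control with Radon-measure tracking and pointwise control constraints*, arXiv:2609.30707.

[13] D. Leykekhman and B. Vexler, *Finite element approximation of three-dimensional elliptic optimal control problems with curve-supported controls*, arXiv:2611.15474.

[14] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Math. 1349, Springer, 1988.

[15] C. S. Peskin, *The immersed boundary method*, Acta Numer., 11 (2002).
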